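# Protecting an Unidentified Group: The Strongest Harmless Fairness Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Porat, Sandomirskiy and Tennenholtz showed that making a revenue-maximizing bank equalize the welfare of two groups does not harm the disadvantaged one, provided that the regulator's utility function correctly identifies that group. We show how to dispense with this proviso. Given any number of groups and any set of plausible utilities, we require every group to be worst off under some plausible utility. With a single utility, this is welfare equalization. We prove that the constraint protects the disadvantaged group under all plausible utilities at once, and that it is the strongest statistical constraint that does so while allowing the bank not to lend. The second claim follows from a characterization of all harmless statistical constraints. We also determine the exact trade-off between harm and inequality when utilities are known up to a multiplicative factor.

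## 1 Introduction

A fairness constraint limits a decision-maker's options, but the decision-maker still chooses among those that remain. Our running example is a bank that classifies loan applicants to maximize revenue. A regulator, worried that one group is poorly served, restricts the classifiers that the bank may use. The bank then complies in the cheapest way, which may involve withdrawing loans from the group that the regulator meant to help.

Ben-Porat, Sandomirskiy and Tennenholtz (2021), henceforth BST, traced such harm to a *mismatch* between the utility $u$ assumed by the regulator and the borrowers' underlying utility $v$. Their main theorem concerns two groups and binary decisions. It states that equalizing $u$-welfare weakly raises the $v$-welfare of the disadvantaged group *if $u$ and $v$ agree on which group is disadvantaged*.

This hypothesis involves the unknown $v$, so the regulator may be unable to check it. Even when it holds, the other group can be pushed below the level at which the disadvantaged group started (Example 3). We ask how much a regulator can demand without running either risk.

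### 1.1 Our contribution

We describe the regulator's knowledge by an arbitrary set $V$ of plausible utilities, which may disagree about who is disadvantaged. Our main result is Theorem 4.

> *If every group is required to be worst off under some plausible utility, then the minimum group welfare does not fall under any plausible utility. Moreover, no member of a plausibly disadvantaged group loses a loan.*

The theorem holds for any number of groups and any number of ordered loan products. BST's theorem follows from the case of two groups, one product and $V=\{u\}$.

We then characterize harmless constraints among all closed conditions on finitely many statistics, including nonconvex ones (Theorem 7).

> *A constraint is harmless if and only if it never forbids helping groups that remain worst off after being helped.*

Consequently, every harmless constraint that lets the bank refrain from lending permits every classifier that ours permits. It also follows that the constraint had to be generalized: equalizing $u$-welfare can harm the disadvantaged group whenever $u$ is not a multiple of $v$.

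Finally, Theorem 9 measures the cost of a mismatch.

> *Suppose utilities are known up to a factor $\alpha$. Harm can be limited to a factor $h$ and inequality to a factor $q$ if and only if $q\ge\alpha^2$ and $hq\ge\alpha^4$.*

The converse results assume an atomless population, and the optimality statements assume positive utilities. Theorem 4 needs neither assumption.

### 1.2 Related work on harmful fairness

The closest work is BST. We take from it the model, the welfare-equalizing constraint, the notion of $\alpha$-approximation, and the idea of deriving robustness from a guarantee to individual borrowers. Hossain, Mladenovic and Shah (2020) proposed the same constraint independently.

Liu et al. (2018) and Hu and Chen (2020) identify other ways in which fairness causes harm. Mittelstadt, Wachter and Russell (2023) propose minimum rates in place of parity. These avoid leveling down but can force the bank to operate at a loss. Yang, Chang and Chen (2026) prove that approximate Demographic Parity, Equal Opportunity and Predictive Equality weakly help the disadvantaged one of two groups when decisions may use group membership. Valdrighi, Valera and Raimundo (2026) show that two groups' thresholds move monotonically with the weight on fairness. In both of these results, disadvantage is measured by the statistic being regulated, so the agreement hypothesis holds by definition. Cousins (2024) optimizes welfare under uncertain group weights, whereas we constrain a party with its own objective.

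Several ingredients have precedents in economics. Accepting an outcome when some plausible model supports it resembles the justifiable preferences of Lehrer and Teper (2011). Restricting an agent with unknown preferences is the subject of robust delegation (Frankel 2014). Comparing an optimum with its join with another optimum is standard in monotone comparative statics (Milgrom and Shannon 1994). Raising all worst-off groups together is the familiar water-filling step of max-min allocation.

### 1.3 Paper structure

Section 2 introduces the model and the constraint. Section 3 contains the main theorem and its converses, and Section 4 treats computation. Deferred proofs appear in the appendix.

## 2 Model

**Borrowers.** A borrower has observable attributes $Z=(X,A)$, where $A\in\{1,\dots,n\}$ is the group. We assume that $n\ge2$ and that each group has positive probability. Null sets are ignored throughout.

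The set of decisions is $J=\{0,\dots,k\}$, where $0$ is rejection and the others are loan products. A *classifier* $c$ measurably assigns a probability vector $c(z)$ on $J$ to each $z$. We identify deterministic classifiers with maps into $J$, and write $\mathbf 0$ for the classifier that rejects everyone.

A *utility* is an integrable function $v(z)=(v_j(z))_{j\in J}$ with $v_0=0$ and $v_j\ge0$. Any dependence on unobservables, such as repayment, is averaged out. A utility is *monotone* if $v_0\le v_1\le\dots\le v_k$, and *positive* if $v_j>0$ for all $j\ge1$. BST's model has $n=2$ and $k=1$. When $k=1$, every utility is monotone.

The *welfare* of group $a$ and the *floor* are
$$W_{v,c}(a)=\mathbb E[v\cdot c\mid A=a],\qquad F_v(c)=\min_a W_{v,c}(a).$$
A group attaining the minimum is *$v$-worst at $c$*.

**The bank.** A *revenue function* is a bounded measurable $r(z)=(r_j(z))_{j\in J}$ with $r_0=0$. The bank maximizes
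$$R(c)=\sum_aR_a(c),\qquad R_a(c)=\mathbb E[(r\cdot c)\mathbf 1_{A=a}].$$
When unconstrained, it uses the classifier $c^\circ$ that selects the smallest maximizer of $r_j(z)$. We call $r$ *tie-free* if this maximizer is unique. A group is *$v$-disadvantaged* if it is the only $v$-worst group at $c^\circ$.

**The regulator.** A *constraint* is a nonempty set $K$ of classifiers. A maximizer of $R$ over $K$ is *bank-optimal*. The regulator does not know $r$, and knows only that the underlying utility belongs to a nonempty set $V$.

**Definition 1 (Robustly Welfare-Equalizing classifier).** A classifier $c$ belongs to $\mathrm{RWE}(V)$ if for every group $a$ there is $v\in V$ such that $a$ is $v$-worst at $c$. We call $v$ a *witness* for $a$.

### 2.1 Special cases of robust welfare equalization

- If $V=\{u\}$, all groups must have the same $u$-welfare. This is BST's constraint $\mathrm{WE}(u)$, which includes Demographic Parity and Equal Opportunity.
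- If $n=2$ and $V$ is convex, the intermediate value theorem gives $\mathrm{RWE}(V)=\bigcup_{v\in V}\mathrm{WE}(v)$. This identity fails for three groups. Let $V$ be the segment between two utilities under which the groups have welfare pairs $(1,4)$, $(2,2)$ and $(4,1)$. Every group has a witness, but no member of $V$ equalizes all three.
- For $\alpha\ge1$, let $V_\alpha=\{v: u/\alpha\le v\le\alpha u\}$. The most favorable witness for $a$ equals $u/\alpha$ on $a$ and $\alpha u$ elsewhere. Hence
$$\mathrm{RWE}(V_\alpha)=\Big\{c:\ \max_aW_{u,c}(a)\le\alpha^2\min_aW_{u,c}(a)\Big\}.\tag{1}$$
For $k=1$, $u_1\equiv1$ and $\alpha^2=5/4$, this is the four-fifths rule for approval rates.

### 2.2 Structural properties

We call a constraint *statistical* if it has the form
$$K=\{c:\ (\mathbb E[f^1\cdot c],\dots,\mathbb E[f^N\cdot c])\in Q\},$$
where the functions $f^i$ are integrable and $Q\subseteq\mathbb R^N$ is closed. Examples include exact and approximate parity, Equalized Odds, quotas, the constraint (1), and $\mathrm{RWE}(V)$ for finite $V$. The classifiers form a weak\*-compact subset of $L^\infty$, and statistical constraints are weak\*-closed. Such constraints therefore have bank-optimal classifiers. Proposition 13 covers sets $V$ for which the optimum is not attained.

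Let $c^\uparrow$ be obtained from $c$ by moving all probability on decisions below $c^\circ(z)$ to $c^\circ(z)$. Group $a$ *loses under $c$* if $c^\uparrow\ne c$ on $a$. For $k=1$, this means that some of its members are denied loans they would have received without regulation. For every monotone $v$,
$$W_{v,c^\uparrow}(a)\ge\max\{W_{v,c}(a),\,W_{v,c^\circ}(a)\}.\tag{2}$$
Decisions below $c^\circ(z)$ earn strictly less than $c^\circ(z)$. Thus
$$R_a(c)\le R_a(c^\uparrow)\le R_a(c^\circ),\tag{3}$$
and the first inequality is strict if $a$ loses.

The set $\mathrm{RWE}(V)$ need not be convex, so the Lagrangian analysis of BST does not apply to it directly. We use the following property instead.

**Lemma 2.** *Let $c\in\mathrm{RWE}(V)$ and $v\in V$. Suppose that $W_{u,c'}(a)\ge W_{u,c}(a)$ for all $u\in V$ and all $a$, and that every group on which $c'\neq c$ is $v$-worst at $c'$. Then $c'\in\mathrm{RWE}(V)$.*

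**Proof of Lemma 2.** The changed groups have witness $v$. An unchanged group keeps its witness, because its own welfare is the same and no other group's welfare has fallen. ∎

## 3 Mismatch Without Agreement

**Harmful mismatch.** We first illustrate the two risks described in the introduction.

**Example 3.** In BST's example, the groups' unregulated welfare is $(2/3,1/3)$ under $v$ and $(6/7,1)$ under $u$. Imposing $\mathrm{WE}(u)$ lowers the second group's $v$-welfare to $2/7$. In contrast, $\mathrm{RWE}(\{u,v\})$ permits $c^\circ$, since each group has a witness.

For the second risk, consider two homogeneous, profitable groups. Let their values for a loan be $(1,4)$ under $u$ and $(1,2)$ under $v$, so that both utilities identify group 1 as disadvantaged. Under $\mathrm{WE}(u)$, the bank approves a quarter of group 2, and the $v$-floor falls from $1$ to $1/2$. Under $\mathrm{RWE}(\{u,v\})$, it approves half of group 2, and the floor stays at $1$.

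### 3.1 Can fairness protect a group that the regulator cannot identify?

**Theorem 4.** *Let $V$ be any nonempty set of monotone utilities, and let $c^*$ be bank-optimal in $\mathrm{RWE}(V)$.*

1. *For every $v\in V$, we have $F_v(c^*)\ge F_v(c^\circ)$.*
2. *If group $a$ is $u$-worst at $c^\circ$ for some $u\in V$, then $a$ does not lose under $c^*$. Consequently, $W_{v,c^*}(a)\ge W_{v,c^\circ}(a)$ for every monotone $v$, whether or not $v\in V$.*

Part 1 has no agreement hypothesis. Part 2 with $n=2$, $k=1$ and $V=\{u\}$ gives BST's theorem together with their guarantee to individual borrowers.

**Proof of Theorem 4.** Write $c=c^*$.

*Part 1.* Suppose that $F_v(c)<F_v(c^\circ)$ for some $v\in V$, and let $S$ be the set of $v$-worst groups at $c$. Choose $w>F_v(c)$ such that $w\le F_v(c^\circ)$ and $w\le W_{v,c}(b)$ for all $b\notin S$. By (2), every $a\in S$ satisfies
$$W_{v,c}(a)<w\le W_{v,c^\uparrow}(a).$$
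In particular, every $a\in S$ loses. On each such group, replace $c$ by the convex combination of $c$ and $c^\uparrow$ that has $v$-welfare $w$.

All groups in $S$ remain $v$-worst. By (2), no group's welfare falls under any member of $V$. Lemma 2 shows that the new classifier is feasible, and (3) shows that it earns strictly more than $c$. This is a contradiction.

*Part 2.* Suppose that $a$ loses. For $s\in[0,1]$, let $c^s$ equal $sc^\uparrow+(1-s)c^\circ$ on group $a$ and $c$ elsewhere. By (3), $R(c^s)>R(c)$, so no $c^s$ is feasible.

Let $V'$ consist of $u$ and one witness for each group at $c$. Put
$$m(v)=\min_{b\ne a}W_{v,c}(b),\qquad G(s)=\min_{v\in V'}\big(W_{v,c^s}(a)-m(v)\big).$$
The function $G$ is continuous because $V'$ is finite.

If $G(1)\le0$, then $a$ is worst at $c^1$ under some member of $V'$, and Lemma 2 makes $c^1$ feasible. Hence $G(1)>0$. On the other hand, Part 1 gives
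$$G(0)\le W_{u,c^\circ}(a)-m(u)\le F_u(c^\circ)-F_u(c)\le0.$$
Thus $G(s)=0$ for some $s$. A utility attaining the minimum in $G(s)$ is a witness for $a$ at $c^s$. If $b\ne a$ and $v\in V'$ is its witness at $c$, then
$$W_{v,c^s}(b)=m(v)\le W_{v,c^s}(a),$$
so $v$ is still a witness for $b$. Therefore $c^s$ is feasible, a contradiction.

We conclude that $c=c^\uparrow$ on $a$, and the last assertion follows from (2). ∎

The gain is strict when the constraint binds and every group has rejected applicants who are almost profitable.

**Proposition 5.** *Let $k=1$, and let $c^*$ be bank-optimal in $\mathrm{RWE}(V)$. Suppose that*
$$\mathbb P(A=a,\ -\delta v_1<r_1\le0)>0\quad\text{for all } a,\ v\in V,\ \delta>0.$$
*If $c^\circ\notin\mathrm{RWE}(V)$, then $F_v(c^*)>F_v(c^\circ)$ for some $v\in V$.*

### 3.2 Which constraints are harmless?

Call a constraint *$v$-harmless* if, for every tie-free $r$ that has a $v$-disadvantaged group $a$, some bank-optimal classifier $c^*$ satisfies $W_{v,c^*}(a)\ge W_{v,c^\circ}(a)$. This is a weak form of BST's conclusion, and using it makes the necessity result below stronger.

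**Definition 6 (Lift).** A classifier $c'$ is a *$v$-lift* of $c$ if both of the following hold.

- It is obtained by moving probability to strictly better decisions. Formally, there are distributions $\pi(z)$ on $J\times J$, measurable in $z$ and with marginals $c(z)$ and $c'(z)$, such that $\pi_{ij}(z)>0$ only if $i=j$ or $v_j(z)>v_i(z)$.
- Every group on which $c'\ne c$ is $v$-worst at $c'$.

**Theorem 7.** *Let the distribution of $Z$ be atomless, let $K$ be a statistical constraint, and let $v$ be any utility. The following are equivalent.*

*(a) $K$ is $v$-harmless.*

*(b) For every tie-free $r$, every bank-optimal $c^*$ satisfies $F_v(c^*)\ge F_v(c^\circ)$.*

*(c) Every $v$-lift of a member of $K$ belongs to $K$.*

Condition (c) does not mention the bank, so harmlessness can be checked from the constraint alone. The main implication is (a)⇒(c). In Appendix A, we take a forbidden lift, carry out as much of it as $K$ allows, and use the remainder to construct a bank whose compliance causes harm.

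**Corollary 8.** *Let the distribution of $Z$ be atomless.*

1. *Let $V$ consist of positive utilities. If a statistical constraint $K$ contains $\mathbf 0$ and is $v$-harmless for all $v\in V$, then $\mathrm{RWE}(V)\subseteq K$.*
2. *Let $k=1$ and let $v$ be positive. If $\mathrm{WE}(u)$ is $v$-harmless, then $u$ is a constant multiple of $v$.*
3. *A nonempty intersection of finitely many $v$-harmless statistical constraints is $v$-harmless.*

Theorem 4 and Part 1 show that $\mathrm{RWE}(V)$ is the strongest harmless constraint for positive monotone utilities. A statistical constraint that contains $\mathbf 0$ and excludes even one member of $\mathrm{RWE}(V)$ harms the disadvantaged group for some bank and some plausible utility. The condition $\mathbf 0\in K$ rules out mandates such as "lend to everyone."

**Proof of Corollary 8.** *Part 1.* Fix $c\in\mathrm{RWE}(V)$. For $t\in[0,1]^n$, let $c^t$ equal $t_ac+(1-t_a)\mathbf 0$ on each group $a$. The set $\{t:c^t\in K\}$ is nonempty and compact. Choose $t$ in it to maximize $\sum_at_a$.

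Suppose that $t_a<1$. Maximality implies that $c\ne\mathbf 0$ on $a$. Hence a witness $v$ for $a$ at $c$ has $F_v(c)=W_{v,c}(a)>0$, and
$$F_v(c^t)\le t_aF_v(c)<F_v(c).$$
Every $v$-worst group $b$ at $c^t$ therefore has $t_b<1$. Increase each such $t_b$ by $\varepsilon/W_{v,c}(b)$. For small $\varepsilon>0$ this is a $v$-lift, so it stays in $K$ by Theorem 7. This contradicts maximality. Thus $t=(1,\dots,1)$ and $c\in K$.

*Part 2.* By Part 1, $\mathrm{WE}(v)\subseteq\mathrm{WE}(u)$. Choose a set $E_a$ of positive measure within each group $a$. Approve its members with probability $\varepsilon/\mathbb E[v_1\mathbf 1_{E_a}\mid A=a]$, for small $\varepsilon>0$, and reject all others. This classifier equalizes $v$-welfare, and hence $u$-welfare. The ratios $\mathbb E[u_1\mathbf 1_{E_a}]/\mathbb E[v_1\mathbf 1_{E_a}]$ are therefore equal across groups. Varying one set at a time shows that their common value $\gamma$ does not depend on the sets. Thus $u_1=\gamma v_1$.

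*Part 3.* Both the statistical form and condition (c) are preserved by finite intersections. ∎

### 3.3 The exact cost of a mismatch

BST show that $\mathrm{WE}(u)$ does no harm for $v\in V_\alpha$ when the unregulated ratio of $u$-welfare exceeds $\alpha^2$. We now determine what can be guaranteed without a condition on that ratio.

A *policy* assigns to every $r$ a classifier $\phi(r)$ with nonnegative revenue. This covers constraints that contain $\mathbf 0$, fines that vanish at $\mathbf 0$, and direct orders from a regulator who observes $r$ but must let the bank break even. A policy *achieves* $(h,q)$ if, for every $r$ and every $v\in V_\alpha$:

- the $v$-disadvantaged group, if there is one, keeps at least a $1/h$ fraction of its unregulated $v$-welfare; and
- $W_{v,\phi(r)}(a)\le q\,W_{v,\phi(r)}(b)$ for all groups $a,b$.

**Theorem 9.** *Let $k=1$, let $u$ be positive, and let the distribution of $Z$ be atomless. For $h,q\ge1$, some policy achieves $(h,q)$ if and only if*
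$$q\ge\alpha^2\quad\text{and}\quad hq\ge\alpha^4.$$
*In that case it suffices to impose $\max_aW_{u,c}(a)\le\rho\min_aW_{u,c}(a)$ with $\rho=\min\{q/\alpha^2,\alpha^2\}$.*

In particular, the worst-case harm factor of $\mathrm{WE}(u)$ is exactly $\alpha^2$. The smallest inequality factor compatible with no harm is exactly $\alpha^4$.

### 3.4 Unordered loan products

BST remark in their conclusions that their mismatch analysis extends to several loan products. Theorem 4 confirms this for monotone utilities. Without a common ordering of the products, the extension can fail.

**Example 10.** Take two homogeneous groups of equal size and $k=2$. Group 1 has $r=(0,2,1)$, $u=(0,2,3)$ and $v=(0,2,1)$. Group 2 has $r=(0,6,0)$ and $u=v=(0,3,3)$. Without regulation everyone receives product 1, and both utilities identify group 1 as disadvantaged.

At a common $u$-welfare $w\in[0,3]$, the best per-capita revenues from the two groups are $\min\{w,4-w\}$ and $2w$. Their sum is strictly increasing, so under $\mathrm{WE}(u)$ the bank chooses $w=3$. Group 1 then receives product 2, and its $v$-welfare falls from $2$ to $1$.

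Other constraints avoid this problem only by permitting large inequality.

**Proposition 11.** *Let $n=2$, let the distribution of $Z$ be atomless, and let $u_j=\alpha^j$ for $j\ge1$, where $\alpha>1$. Suppose that a statistical constraint contains $\mathbf 0$ and is $v$-harmless for all $v\in V_\alpha$. Then it permits giving product $k$ to all of group 1 and product $1$ to all of group 2.*

**Proof of Proposition 11.** Let $d^j$ give product $k$ to group 1 and product $j$ to group 2. Then $d^k$ is a $u$-lift of $\mathbf 0$. For $j\ge2$, let $v=\alpha u$, except that $v_j=u_j/\alpha$ on group 2. On that group, $v_{j-1}=\alpha^j>\alpha^{j-1}=v_j$. Also, group 2 is $v$-worst at $d^{j-1}$. Hence $d^{j-1}$ is a $v$-lift of $d^j$. Repeated use of Theorem 7 shows that $d^1$ is permitted. ∎

The permitted ratio of $u$-welfare is $\alpha^{k-1}$, which is unbounded in $k$ however small the mismatch. If only the monotone members of $V_\alpha$ are plausible, our constraint keeps this ratio at most $\alpha^2$, by (1).

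## 4 Computing Bank-Optimal Classifiers

Suppose that there are finitely many borrower types. Optimization over (1) is a single linear program. For finite $V$, fixing a witness for each group also gives a linear program, so $|V|^n$ programs suffice. This takes polynomial time for a fixed number of groups. The general problem is harder.

**Proposition 12.** *When $n$ and a finite set $V$ are part of the input, maximizing revenue over $\mathrm{RWE}(V)$ is NP-hard, even for $k=1$.*

The guarantee to individual borrowers is stable under approximate optimization. Let $D$ be the set of groups that are $u$-worst at $c^\circ$ for some $u\in V$.

**Proposition 13.** *Let $V$ consist of monotone utilities. If $c\in\mathrm{RWE}(V)$ earns within $\varepsilon$ of the supremum of $R$ over $\mathrm{RWE}(V)$, then*
$$\sum_{a\in D}\big(R_a(c^\uparrow)-R_a(c)\big)\le\varepsilon.$$

For $k=1$, this says that the loans withdrawn from plausibly disadvantaged groups have total profit at most $\varepsilon$.

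## 5 Conclusions

A regulator can protect the disadvantaged group without identifying it, by requiring each group to be worst off under some plausible utility. Any further statistical restriction that still allows the bank not to lend creates a risk of harm.

This optimality is in the sense of set inclusion, against all revenue functions. It does not mean that the constraint maximizes the floor for a particular bank, and a regulator with information about revenues may be able to demand more. Like BST, we assume disjoint groups and decisions that may depend on group membership. Characterizing harmless constraints under partial knowledge of revenues is a natural next step.

## Appendix A: Characterization of Harmless Constraints

We use the purification theorem of Dvoretzky, Wald and Wolfowitz (1951) in the following form. Let the distribution of $Z$ be atomless, let $I$ be finite, and let $\pi(z)$ be a measurable probability vector on $I$. For any finitely many integrable $\mathbb R^I$-valued functions $f^\ell$, there is a measurable $I$-valued map $\iota$ such that
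$$\mathbb E[f^\ell_{\iota(Z)}(Z)]=\mathbb E[f^\ell\cdot\pi]\quad\text{for every }\ell.$$

**Proof of Theorem 7.** The implication (b)⇒(a) is immediate, since a bank-optimal classifier exists.

*(c)⇒(b).* Suppose that $c$ is bank-optimal and $F_v(c)<F_v(c^\circ)$. Obtain $c^+$ from $c$ by moving to $c^\circ(z)$ all probability on decisions that are strictly worse than $c^\circ(z)$ under $v$. Then $W_{v,c^+}(a)\ge F_v(c^\circ)$ for all $a$.

On each $v$-worst group at $c$, mix $c$ with $c^+$ so that its welfare rises by the same small $\varepsilon>0$. The result is a $v$-lift of $c$, so it belongs to $K$. It moves positive probability to the unique revenue-maximizing decision, so it earns strictly more than $c$. This is a contradiction.

*(a)⇒(c).* Let $c\in K$, and let $c'$ be a $v$-lift of $c$ with coupling $\pi$.

*Step 1: reduction to deterministic classifiers.* Purify $\pi$ with $I=J\times J$. Preserve the statistics defining $K$ for both coordinates, the groups' $v$-welfare for the second coordinate, and the probability of selecting a pair $(i,j)$ with $\pi_{ij}(z)=0$, which is zero. We obtain deterministic classifiers $d,d'$ such that $d\in K$, and $d'\in K$ if and only if $c'\in K$.

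Wherever $d\ne d'$, the decision $d'$ is strictly better under $v$. If this happens with positive probability in group $a$, then $\pi$ has off-diagonal mass there. Hence $W_{v,c'}(a)>W_{v,c}(a)$, so $a$ is $v$-worst at $c'$ and therefore at $d'$. It remains to show that $d'\in K$.

*Step 2: a maximal feasible part of the lift.* Consider the measurable functions $t(z)\in[0,1]$ for which the pointwise mixture $(1-t)d+td'$ belongs to $K$. They form a nonempty weak\*-compact set. Choose one that maximizes $\mathbb E[t]$. By purification with $I=\{0,1\}$, preserving $\mathbb E[t]$ and the statistics defining $K$, we may assume that $t$ takes only the values $0$ and $1$.

The classifier $e=(1-t)d+td'$ is then deterministic and belongs to $K$. Maximality gives the following property:

$(\ast)$ The only pointwise mixture of $e$ and $d'$ that belongs to $K$ is $e$.

Indeed, the mixture $(1-s)e+sd'$ corresponds to the function $t+s(1-t)\ge t$.

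*Step 3: a bank that causes harm.* Suppose that $e\ne d'$. Choose a group $a$ in which $\{e\ne d'\}$ has positive measure. Split $\{A=a,\ e\ne d'\}$ into sets $T_1,T_2$ of positive measure. Let $g$ equal $e$ on $T_2$ and $d'$ elsewhere. Then
$$W_{v,e}(a)<W_{v,g}(a)<W_{v,d'}(a).\tag{4}$$
By Step 1, $a$ is $v$-worst at $d'$. The other groups have the same welfare under $g$ as under $d'$, so $a$ is the only $v$-worst group at $g$.

For a positive integer $M$, define
$$\ell_j(z)=\begin{cases}0&\text{if }j=g(z),\\ 1&\text{if }j=e(z)\ne g(z),\\ M&\text{otherwise,}\end{cases}\qquad r_j=\ell_0-\ell_j.$$
The bank thus minimizes $\mathbb E[\ell\cdot c]$. This revenue function is tie-free and has $c^\circ=g$, so $a$ is $v$-disadvantaged. By (a), some bank-optimal $c^M\in K$ satisfies
$$W_{v,c^M}(a)\ge W_{v,g}(a).\tag{5}$$
Since $e$ is feasible, $\mathbb E[\ell\cdot c^M]\le1$. Thus $c^M$ selects a decision outside $\{e(Z),g(Z)\}$ with probability at most $1/M$.

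Let $\hat c\in K$ be a weak\* cluster point of $c^M$ as $M\to\infty$. It is supported on $\{e(z),g(z)\}\subseteq\{e(z),d'(z)\}$, so $\hat c=e$ by $(\ast)$. Inequality (5) passes to $\hat c$, contradicting (4). Therefore $d'=e\in K$. ∎

## Appendix B: Proofs of Proposition 5 and Theorem 9

In this appendix $k=1$, and we write $u,v,r$ for $u_1,v_1,r_1$.

**Proof of Proposition 5.** Some group $b$ has no witness at $c^\circ$. Let $v$ be its witness at $c=c^*$. By Theorem 4, it suffices to rule out $F_v(c)=F_v(c^\circ)$. Suppose that both equal $w$, and let $S$ be the set of $v$-worst groups at $c$. Then $b\in S$ and $W_{v,c^\circ}(b)>w$. We raise the $v$-welfare of every $a\in S$ by a small $\varepsilon>0$.

If $W_{v,c^\circ}(a)>w$, then $a$ loses by (2), and we mix $c$ with $c^\uparrow$ on $a$. By (3), revenue rises by $\gamma_a\varepsilon$ for a constant $\gamma_a>0$. This case includes $b$.

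If $W_{v,c^\circ}(a)=w$, then $a$ does not lose, by Theorem 4. Its $v$-welfare is the same under $c$ and $c^\circ$, so $c=c^\circ$ on $a$ wherever $v>0$. Fix $0<\delta<\gamma_b$. Members of $a$ with $-\delta v<r\le0$ have $v>0$ and are rejected by $c^\circ$, hence by $c$. Approving them with a suitable small probability raises welfare by $\varepsilon$ at a cost of at most $\delta\varepsilon\,\mathbb P(A=a)$.

For small $\varepsilon$, Lemma 2 shows that the result is feasible. Revenue rises by at least $(\gamma_b-\delta)\varepsilon>0$, a contradiction. ∎

**Proof of Theorem 9.** *Sufficiency.* Put $\beta=\sqrt\rho\in[1,\alpha]$. By (1), the stated constraint is $\mathrm{RWE}(V_\beta)$. It is statistical and contains $\mathbf 0$, so selecting any bank-optimal $c^*$ defines a policy. For $v\in V_\alpha$, its inequality factor is at most $\alpha^2\rho\le q$.

Let $v'\in V_\beta$ be the pointwise truncation of $v$ to $[u/\beta,\beta u]$. The utilities $v$ and $v'$ are within a factor $\alpha/\beta$ of each other. Theorem 4 gives
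$$F_v(c^*)\ge\frac\beta\alpha F_{v'}(c^*)\ge\frac\beta\alpha F_{v'}(c^\circ)\ge\frac{\rho}{\alpha^2}F_v(c^\circ)\ge\frac1hF_v(c^\circ).$$

*Necessity.* Let $\phi$ achieve $(h,q)$, and fix $0<\theta<\alpha^2$. For small $w>0$, atomlessness gives a set $E$ such that approving exactly $E$ yields $u$-welfare $\theta w$ in group 1 and $w$ in every other group. Let $r^M$ equal $1$ on $E$ and $-M$ elsewhere. Then $c^\circ$ approves exactly $E$. Put $c^M=\phi(r^M)$.

Nonnegative revenue implies that the total mass of loans outside $E$ is at most $1/M$. Since $u$ is integrable,
$$\limsup_{M\to\infty}W_{u,c^M}(2)\le w.$$
Group 1 is disadvantaged under the utility that equals $u/\alpha$ on group 1 and $\alpha u$ elsewhere. The bound on harm therefore gives
$$W_{u,c^M}(1)\ge\theta w/h.$$
Now apply the bound on inequality to the utility that equals $\alpha u$ on group 1 and $u/\alpha$ elsewhere:
$$\alpha^2W_{u,c^M}(1)\le q\,W_{u,c^M}(2).$$
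The last three displays imply $hq\ge\alpha^2\theta$. Letting $\theta\uparrow\alpha^2$ gives $hq\ge\alpha^4$.

Finally, let $a$ have the largest $u$-welfare at $c^M$, which is positive. Use the utility that equals $\alpha u$ on $a$ and $u/\alpha$ elsewhere. For $b\ne a$, we get
$$\alpha^2W_{u,c^M}(a)\le q\,W_{u,c^M}(b)\le q\,W_{u,c^M}(a).$$
Hence $q\ge\alpha^2$. ∎

## Appendix C: Proofs for Section 4

**Proof of Proposition 12.** We reduce from Vertex Cover. Take a graph with $m$ vertices, at least one edge, and minimum cover size $\tau$. Create a special group with $m$ equally likely types, one per vertex. For each edge $e$, create a group with a single type.

For each vertex $i$, include a utility $v^i$ in $V$. In the special group, its loan value is $m$ for type $i$ and $0$ for the other types. In group $e$, its loan value is $1$ if $i\in e$ and $2$ otherwise.

Write $y_i$ and $y_e$ for the approval probabilities. The special group has $v^i$-welfare $y_i$. Choose $r$ so that maximizing revenue amounts to minimizing
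$$L=\sum_iy_i+2m\sum_e(1-y_e).$$

Given a cover $C$, set $y_i=\mathbf 1_{i\in C}$ and $y_e=1$. Every $v^i$ is a witness for the special group, and $v^i$ with $i\in e\cap C$ is a witness for $e$. Thus $L=\tau$ is attainable.

Conversely, take a feasible classifier and put $\delta=\max_e(1-y_e)$. If $\delta\ge1/2$, then $L\ge m\ge\tau$. Otherwise, a witness $v^i$ for $e$ must have $i\in e$, since $2y_e>1\ge y_i$. It must also have $y_i\ge y_e\ge1-\delta$. These vertices form a cover, so
$$L\ge(1-\delta)\tau+2m\delta\ge\tau.$$
The optimal value of $L$ is therefore $\tau$. ∎

**Proof of Proposition 13.** Choose a finite $V'\subseteq V$ that contains a witness at $c$ for every group and a witness at $c^\circ$ for every group in $D$. Let $B$ consist of the classifiers that, on each group, are a convex combination of $c$, $c^\uparrow$ and $c^\circ$. The set $B\cap\mathrm{RWE}(V')$ is finite-dimensional and compact, and it contains $c$. Let $\tilde c$ maximize $R$ on it.

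The operation $\uparrow$ is linear and fixes both $c^\uparrow$ and $c^\circ$, so it maps $B$ into $B$. Every competitor to $\tilde c$ constructed in the proof of Theorem 4 is, on each group, a convex combination of $\tilde c$, $\tilde c^\uparrow$ and $c^\circ$. All these competitors lie in $B$. That proof therefore applies to $\tilde c$ and $V'$, and no group in $D$ loses under $\tilde c$.

On each $a\in D$, the classifier $\tilde c=\tilde c^\uparrow$ is thus a convex combination of $c^\uparrow$ and $c^\circ$. By (3), $R_a(\tilde c)\ge R_a(c^\uparrow)$. On every other group, (3) gives $R_a(\tilde c)\ge R_a(c)$. Since $\tilde c\in\mathrm{RWE}(V)$,
$$\varepsilon\ge R(\tilde c)-R(c)\ge\sum_{a\in D}\big(R_a(c^\uparrow)-R_a(c)\big).\qquad∎$$
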